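# Fixed Templates for Nonlinear Craig Interpolants: Separating All Disjoint Closed Semialgebraic Sets Defined over the Rationals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimization-based interpolation fixes the shape of an interpolant in advance and searches for its coefficients. For unbounded domains, Wu et al. proposed the shape $h_1+\sqrt{1+\|\mathbf x\|^2}\,h_2$ with polynomials $h_1,h_2$, and proved that it separates disjoint closed semialgebraic sets that do not meet at infinity. In this paper, we ask whether other fixed weights make the hypothesis at infinity unnecessary. Call a template $w_1h_1+\dots+w_mh_m$ *complete* if it separates every two disjoint closed semialgebraic subsets of $\mathbb R^r$ defined over $\mathbb Q$. We prove that complete templates exist, and that for $r\ge2$ the least number of weights lies strictly between $2^{r-1}$ and $2^r$. In the plane it is exactly three. The upper bound uses bounded, continuous, computable weights, while the lower bound holds for arbitrary functions. For $r\ge 2$, the weights of a complete template cannot all be semialgebraic. Finally, we characterize the pairs of disjoint closed semialgebraic sets that higher roots of $1+\|\mathbf x\|^2$ can separate. They include all such pairs in the plane.

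**Keywords:** Craig interpolation · Separating semialgebraic sets · Templates · Resolution of singularities · Ordered fields

## 1 Introduction

*Background.* A Craig interpolant explains why two formulas contradict each other, using only their shared variables. Model checkers use such explanations to discover predicates and invariants [13]. For polynomial formulas $\phi(\mathbf x,\mathbf y)$ and $\psi(\mathbf x,\mathbf z)$, one usually looks for a function $h(\mathbf x)$ that is positive on $\phi$ and negative on $\psi$. These conditions are convex in $h$. It is therefore useful to fix beforehand a linear space of candidates, a *template*, that is known to contain a solution.

In [4], Dai et al. computed interpolants by semidefinite programming for formulas without unshared variables. In [6], Gan et al. allowed unshared variables and showed that polynomials suffice under the Archimedean condition, which requires bounded domains.

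In [17], Wu et al. treated unbounded domains by homogenization, which led them to the template

$$h(\mathbf x)=h_1(\mathbf x)+\sqrt{1+\|\mathbf x\|^2}\cdot h_2(\mathbf x),\qquad h_1,h_2\in\mathbb R[\mathbf x].\tag{1}$$

The square root in (1) is the same for all inputs. However, their existence theorem assumes that the two sets are also disjoint at infinity. This excludes any two sets with a common asymptotic direction.

In [14], Mostowski separated arbitrary disjoint closed semialgebraic sets by sums $\sum_i h_i\sqrt{q_i}$, where the $q_i$ are positive polynomials. In [16], Stengle showed that the number of summands cannot be bounded independently of the dimension. The radicands $q_i$ depend on the two sets, so these results do not provide a fixed template.

In [1], Acquistapace et al. proved that separability by a polynomial is decidable. Their basic obstruction is a hypersurface along which a separating function would have to vanish to both even and odd order.

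*Contributions.* We ask whether the weights $1$ and $\sqrt{1+\|\mathbf x\|^2}$ in (1) can be replaced by finitely many fixed functions, so that no hypothesis at infinity remains. We have not found this question in the literature. Consider formulas with rational coefficients whose projections to the $r$ shared variables have disjoint closures. Let $\mu(r)$ be the least number of weights that serve all of them. We prove

$$2^{r-1}<\mu(r)<2^r\quad(r\ge2),\qquad\text{and hence}\qquad\mu(2)=3.$$

Thus, with two shared variables, no replacement of the square root in (1) is enough, whereas $h_1+w_2h_2+w_3h_3$ is enough for suitable $w_2,w_3$.

Our weights are computable uniform limits of semialgebraic functions. We show that for $r\ge2$ they cannot all be semialgebraic themselves. We also determine exactly what is gained by replacing the square root in (1) by the powers of an $N$-th root, with $N$ depending on the input.

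Several ingredients are classical. Smoothing signs by square roots goes back to [14]. The general position step is the one used to construct $k$-regular maps [3], and successive perturbation is familiar from the Menger–Nöbeling theorem [10]. Our negative results end with parity arguments of the kind used in [1]. The main work in the lower bound is to make such an argument apply to weights with no regularity.

*Organization.* Sect. 2 fixes the terminology and states the problem. Sect. 3 constructs a complete template, and Sect. 4 proves the lower bound. Sect. 5 treats semialgebraic weights and gives examples. Sect. 6 concludes. Three lemmas are proved in Appx. A.

## 2 Preliminaries

We write $\mathbf x=(x_1,\dots,x_r)$, $\rho=1+\|\mathbf x\|^2$ and $\langle\mathbf a,\mathbf b\rangle=\sum_i a_ib_i$. The closure of $S$ is $\operatorname{cl}S$. A function on $\mathbb R^r$ is *regular* if it is a quotient of polynomials whose denominator is everywhere positive.

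### 2.1 Classical Results

We freely use Tarski's decision procedure and transfer principle, semialgebraic choice [2], polynomial approximation in the $C^1$ norm, and parametric transversality [8]. We also need the following facts.

- **(F1)** A closed semialgebraic set is a finite union of sets $\{p_1\ge0,\dots,p_k\ge0\}$. A continuous semialgebraic function on it is bounded in absolute value by some $C\rho^k$ [2, Thm. 2.7.2, Prop. 2.6.2].
- **(F2)** Let $\mathcal I$ be a nonzero ideal sheaf on a smooth projective variety over $\mathbb R$. There is a birational morphism from a smooth projective variety over $\mathbb R$, an isomorphism outside the zero locus of $\mathcal I$, under which $\mathcal I$ becomes the ideal of a divisor with simple normal crossings support [7], [11, Chap. 3].
- **(F3)** Over every ordered field, the following hold by Fourier–Motzkin elimination. A finite system $\langle\lambda,\mathbf a_i\rangle>0$ is solvable unless a nontrivial nonnegative combination of the $\mathbf a_i$ is zero. A bounded closed polyhedron is the convex hull of finitely many points. Whether all solutions of a finite linear system lie in the cone generated by finitely many given vectors depends only on the signs of finitely many integer polynomials in the data, independently of the field.
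- **(F4)** Let $w:\mathbb R^2\to\mathbb R$ be semialgebraic. There are integers $N,k\ge1$ such that, for all but finitely many $s_0$, the function $u^kw(u^{-N},s)$, defined for $u>0$, extends analytically to a neighbourhood of $(0,s_0)$. This is Puiseux's theorem with a parameter [15].

### 2.2 Problem Description

**Definition 1 (Pair).** A *pair* $(T_1,T_2)$ consists of two disjoint closed semialgebraic subsets of $\mathbb R^r$, possibly empty. It is *rational* if both sets are definable with rational coefficients. We put $T=T_1\cup T_2$, and let $\pi$ be $1$ on $T_1$ and $-1$ on $T_2$. A function $h$ *separates* the pair if $\pi h>0$ on $T$.

Given $\phi(\mathbf x,\mathbf y)$ and $\psi(\mathbf x,\mathbf z)$, we follow [17] and let $T_1,T_2$ be the closures of their projections to the $\mathbf x$-space. If these are disjoint, every separating function $h$ satisfies $\phi\models h>0$ and $\psi\models h<0$. Formulas with rational coefficients give rational pairs.

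**Definition 2 (Template).** A *template of size $m$* is an arbitrary map $\mathbf w=(w_1,\dots,w_m):\mathbb R^r\to\mathbb R^m$. It *separates* a pair if $\langle\mathbf w,\mathbf h\rangle$ does so for some $\mathbf h\in\mathbb R[\mathbf x]^m$. The separation has *margin* $\delta>0$ if

$$\pi\langle\mathbf w,\mathbf h\rangle\ge\delta\|\mathbf h\|>0\quad\text{at every point of }T.$$

A template is *complete* if it separates every rational pair.

If $\mathbf w$ is changed by at most $\varepsilon<\delta$ in the uniform norm, the same $\mathbf h$ has margin $\delta-\varepsilon$.

**Problem 1.** Does a complete template on $\mathbb R^r$ exist? If so, what is its least size $\mu(r)$?

## 3 Existence of a Complete Template

In this section $m=2^r-1$. We first show that a small perturbation makes a template separate one more pair with a margin. We then treat the rational pairs one at a time, and the margins protect the pairs already treated.

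### 3.1 Separating One Pair

Let $\varsigma(t)=t/\sqrt{1+t^2}$. A *sign map* is a map

$$\mathbf g=(\varsigma(f_1),\dots,\varsigma(f_a)):\mathbb R^r\to[-1,1]^a,\qquad f_i\in\mathbb R[\mathbf x].$$

It *resolves* a pair if $\operatorname{cl}\mathbf g(T_1)\cap\operatorname{cl}\mathbf g(T_2)=\emptyset$. This property persists when components are appended to $\mathbf g$.

**Lemma 1.** *Every pair is resolved by a sign map.*

*Proof.* By (F1), $T_1=\{\nu\ge0\}$ with $\nu=\max_k\min_i p_{ki}$ for polynomials $p_{ki}$. Since $\nu<0$ on $T_2$, (F1) also gives $1/|\nu|\le C\rho^l$ there. Put $f_{ki}=C\rho^lp_{ki}$. Then $\max_k\min_i\varsigma(f_{ki})$ is a continuous function of $\mathbf g$. It is nonnegative on $T_1$ and at most $\varsigma(-1)<0$ on $T_2$. ∎

The next lemma replaces the hemisphere of [17] by a compactification adapted to $\mathbf g$. At each of its points, $\mathbf g$ has at most $2^r$ limit values, however many components it has.

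**Lemma 2.** *Let $\mathbf g$ be a sign map. There is a smooth embedding, with regular coordinates, of $\mathbb R^r$ as an open subset of a compact smooth manifold $Y\subset\mathbb R^L$, with the following property. The manifold $Y$ is covered by finitely many charts $\mathbf u:U\to(-1,1)^r$, in each of which, for some $0\le j\le r$:*

1. *$U\setminus\mathbb R^r=\{u_1\cdots u_j=0\}$;*
2. *for every $\sigma\in\{\pm1\}^j$, the restriction of $\mathbf g$ to the orthant $\{\sigma_1u_1>0,\dots,\sigma_ju_j>0\}$ extends to a smooth map $\mathbf g_\sigma$ on $U$.*

**Proposition 1.** *Let $\mathbf g$ resolve a pair, and let $d\ge m$. For almost every polynomial map $F=(1,F_2,\dots,F_m):\mathbb R^a\to\mathbb R^m$ of degree at most $d$, the template $\mathbf w=F\circ\mathbf g$ separates the pair with a positive margin.*

*Proof.* **General position.** Take $Y$ from Lem. 2. Suppose that exactly $k$ of the coordinates $u_1,\dots,u_j$ of a chart vanish at $y$. Then $y$ is adjacent to $2^k$ orthants. Let $\Gamma(y)$ be the set of the corresponding values $\mathbf g_\sigma(y)$. We claim that almost every $F$ satisfies:

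$(*)$ For every $y\in Y$, the images under $F$ of any $b\le m$ distinct elements of $\Gamma(y)$ are linearly independent.

This is clear for $b=1$, so let $b\ge2$, and hence $k\ge1$. Fix a chart, the $k$ vanishing coordinates, and $b$ adjacent orthants. There are finitely many such choices. The points of this stratum at which the $b$ values $\gamma_1(y),\dots,\gamma_b(y)$ are distinct form a manifold of dimension $r-k$. The vectors $F(\gamma_i)$ are dependent exactly when the matrix

$$\big(F_l(\gamma_i)-F_l(\gamma_b)\big)_{2\le l\le m,\ 1\le i<b}$$

has rank less than $b-1$. Such matrices form a finite union of manifolds of codimension at least $m-b+1$.

By polynomial interpolation, for each $y$ the matrix is a surjective linear function of $(F_2,\dots,F_m)$. Moreover $m-b+1>r-k$. This is clear if $k=r$, and otherwise

$$m-b+1\ge2^r-2^k\ge2(r-k).$$

Parametric transversality proves the claim. Fix $F$ satisfying $(*)$.

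**Local solutions.** Fix $y\in Y$ and a chart containing it. For each adjacent orthant $\sigma$, put $\mathbf w_\sigma=F(\mathbf g_\sigma(y))$. Let $\ell_\sigma=1$ if $\mathbf g_\sigma(y)\in\operatorname{cl}\mathbf g(T_1)$, and $\ell_\sigma=-1$ otherwise. As $\mathbf g$ resolves the pair, $\pi=\ell_\sigma$ at all points of $T$ in this orthant that are close to $y$.

Call $y$ *ordinary* if some $\mathbf v\in\mathbb R^m$ satisfies $\ell_\sigma\langle\mathbf w_\sigma,\mathbf v\rangle>0$ for all adjacent $\sigma$. In that case let $H_y$ be the constant $\mathbf v$.

Suppose $y$ is not ordinary. By $(*)$, $|\Gamma(y)|=2^r$, so $j=r$ and $y$ is the centre of its chart. Hence the set $Z$ of such points is finite and disjoint from $\mathbb R^r$. Any $m$ of the $m+1$ vectors $\mathbf w_\sigma$ are independent. The image of $\mathbf v\mapsto(\langle\mathbf w_\sigma,\mathbf v\rangle)_\sigma$ is therefore a hyperplane whose normal has no zero entry. It realizes all strict sign vectors except two opposite ones, which must be $\pm(\ell_\sigma)_\sigma$.

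For each $i\le r$, the sign vector $(\sigma_i\ell_\sigma)_\sigma$ differs from these two, so it is realized by some $\mathbf v_i$. Put $H_y=\sum_iu_i\mathbf v_i$. At points of $T$ near $y$ in the orthant $\sigma$,

$$\pi\langle\mathbf w,H_y\rangle=\sum_i|u_i|\,\sigma_i\ell_\sigma\langle\mathbf w,\mathbf v_i\rangle\ge c\sum_i|u_i|$$

for some $c>0$.

**Gluing.** Let $D=\min(1,\operatorname{dist}(\cdot,Z))$, with $D=1$ if $Z$ is empty. Every $y$ has a neighbourhood, disjoint from $Z\setminus\{y\}$, in which $\pi\langle\mathbf w,H_y\rangle\ge c_yD$ on $T$ for some $c_y>0$. A finite subcover and a smooth partition of unity give a smooth $H:Y\to\mathbb R^m$ and $c>0$ such that

$$H|_Z=0,\qquad \pi\langle\mathbf w,H\rangle\ge cD\ \text{ on }T.$$

Extend $H$ smoothly to $\mathbb R^L$. Approximate it by a polynomial map $P$, in the $C^1$ norm on a ball containing $Y$. After subtracting a small Lagrange interpolant, we may assume $P|_Z=0$. Then on $Y$ we have $\|P-H\|\le\varepsilon D$, with $\varepsilon$ as small as we wish, and $\|P\|\le CD$ for some $C>0$. Since $\mathbf w$ is bounded, a small $\varepsilon$ gives

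$$\pi\langle\mathbf w,P\rangle\ge\tfrac c2D\ge\tfrac{c}{2C}\|P\|\quad\text{on }T,$$

where $D>0$. Finally, the restriction of $P$ to $\mathbb R^r$ is regular. Multiplying it by a positive common denominator gives the required $\mathbf h$. ∎

### 3.2 Separating All Rational Pairs

**Theorem 1 (Completeness).** *For every $r\ge1$ there is a bounded continuous template $\mathbf w$ of size $2^r-1$, with $w_1=1$, that separates every rational pair with a positive margin depending on the pair. Moreover:*

1. *there is a computable sequence of semialgebraic templates $\mathbf w^{(k)}$ with $\|\mathbf w-\mathbf w^{(k)}\|_\infty\le2^{-k}$;*
2. *from a rational pair one can compute $k$ and $\mathbf h$ such that $\langle\mathbf w,\mathbf h\rangle$ separates the pair, and so does $\langle\mathbf w^{(l)},\mathbf h\rangle$ for every $l\ge k$.*

*Proof.* Closedness and disjointness are decidable, so the rational pairs can be enumerated effectively. Start with $\mathbf w^{(0)}=(1,0,\dots,0)$.

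Suppose $\mathbf w^{(k-1)}=F\circ\mathbf g$ and $\delta_1,\dots,\delta_{k-1}>0$ have been constructed. By Lem. 1, append components to $\mathbf g$ so that it resolves the $k$-th pair, and regard $F$ as a polynomial map in more variables. Since $\mathbf g$ is bounded, a small change in the coefficients of $F$ changes $F\circ\mathbf g$ little in the uniform norm. So Prop. 1 yields $\mathbf w^{(k)}$ of the same form, $\mathbf h^{(k)}$ and $\delta_k>0$ such that

$$\|\mathbf w^{(k)}-\mathbf w^{(k-1)}\|_\infty\le2^{-k}\min(1,\delta_1,\dots,\delta_{k-1})$$

and $\langle\mathbf w^{(k)},\mathbf h^{(k)}\rangle$ separates the $k$-th pair with margin $2\delta_k$.

Once the number and degrees of the polynomials are fixed, these requirements are first-order conditions on their coefficients and on $\delta_k$. By induction and transfer they have a real algebraic solution, which exhaustive search finds.

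The sequence converges uniformly to a template $\mathbf w$, at the stated rate. Both $\mathbf w$ and all $\mathbf w^{(l)}$ with $l\ge k$ are within $\delta_k$ of $\mathbf w^{(k)}$. With each of them, $\mathbf h^{(k)}$ has margin $\delta_k$ on the $k$-th pair. ∎

*Remark 1.* By item 2, $\langle\mathbf w^{(k)},\mathbf h\rangle>0$ is an interpolant within the first-order theory of the reals. Apart from computability, the proof applies to any countable family of pairs, so $\mathbb Q$ can be replaced by any countable subfield of $\mathbb R$.

## 4 Lower Bound on the Size of Complete Templates

In this section $r\ge2$, $\Sigma=\{\pm1\}^{r-1}$ and $n=|\Sigma|=2^{r-1}$. We assume that $\mathbf w$ is a complete template of size $n$ and derive a contradiction. Smaller templates are covered by appending zero weights.

The argument has two rounds. First, the interpolants for finitely many linear formulas confine the values of $\mathbf w$ to $n$ polyhedral cones in independent position. Second, we use these cones to choose a pair that $\mathbf w$ cannot separate.

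### 4.1 Orderings at Infinity

Write points of $\mathbb R^r$ as $(\mathbf t,s)$ with $\mathbf t=(t_1,\dots,t_{r-1})$, and let $K=\mathbb R(\mathbf t,s)$. Fix $\theta\in\mathbb R_{>0}^{r-1}$ with entries linearly independent over $\mathbb Q$, and order the monomials $\mathbf t^\alpha$ by $\langle\alpha,\theta\rangle$. Every nonzero $a\in K$ then has a leading term

$$\operatorname{lc}(a)\,\mathbf t^{\alpha(a)},\qquad\operatorname{lc}(a)\in\mathbb R(s),\quad\alpha(a)\in\mathbb Z^{r-1},$$

the quotient of the leading terms of its numerator and denominator. Put $\deg a=\langle\alpha(a),\theta\rangle$ and $\deg0=-\infty$. Note that $\deg a$ determines $\alpha(a)$.

For an integer $j$ and $\sigma\in\Sigma$, define an ordering $<_{j,\sigma}$ of $K$ by

$$\operatorname{sgn}_{j,\sigma}a=\sigma^{\alpha(a)}\cdot\big(\text{sign of }\operatorname{lc}(a)\text{ at }j^+\big),$$

where "at $j^+$" means immediately to the right of $s=j$. Write $\sigma R^\theta=(\sigma_iR^{\theta_i})_i$ for real $R\ge1$. Dividing numerators and denominators by their leading monomials gives the following.

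**Property 1.** *Given finitely many nonzero $a\in K$, let $s_0>j$ be close enough to $j$. If $\mathbf t=\sigma R^\theta$ and $(R,s)\to(\infty,s_0)$, then $a(\mathbf t,s)/\mathbf t^{\alpha(a)}\to\operatorname{lc}(a)(s_0)\neq0$, and $a(\mathbf t,s)$ eventually has the sign $\operatorname{sgn}_{j,\sigma}a$.*

### 4.2 Confining the Weights

For a large integer $M$, consider the pairwise disjoint closed polyhedra

$$Q_{j,\sigma}=\{j\le s\le j+\tfrac12,\ \sigma_it_i\ge1\text{ for all }i\},\qquad 1\le j\le M,\ \sigma\in\Sigma.$$

Every labelling $\Pi:\{1,\dots,M\}\times\Sigma\to\{\pm1\}$ of these sets defines a rational pair. Choose $\mathbf h_\Pi$ such that $\Pi(j,\sigma)\langle\mathbf w,\mathbf h_\Pi\rangle>0$ on each $Q_{j,\sigma}$. Define

$$C_{j,\sigma}=\{\lambda\in K^n\mid\Pi(j,\sigma)\langle\lambda,\mathbf h_\Pi\rangle>_{j,\sigma}0\text{ for all }\Pi\}.\tag{2}$$

These cones are nonempty. Otherwise (F3) gives a relation $\sum_\Pi a_\Pi\Pi(j,\sigma)\mathbf h_\Pi=0$ with $a_\Pi\ge_{j,\sigma}0$, not all zero. By Property 1, all the nonzero $a_\Pi$ are positive at some point of $Q_{j,\sigma}$. Taking the inner product with $\mathbf w$ at that point is a contradiction.

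A *transversal* of a family of sets indexed by $\Sigma$ is a choice of one element from each set.

**Lemma 3.** *If $M$ is large enough, then for some $j$ every transversal of $(C_{j,\sigma})_{\sigma\in\Sigma}$ is a basis of $K^n$.*

Fix such a $j$, and write $C_\sigma$ and $<_\sigma$ for $C_{j,\sigma}$ and $<_{j,\sigma}$. The next lemma says that, in suitable coordinates, this independence survives in the limit at infinity.

**Lemma 4.** *There are $G\in GL_n(K)$ and finite sets $V_\sigma\subset K^n$ such that:*

1. *$GC_\sigma$ lies in the cone generated by $V_\sigma$ with respect to $<_\sigma$;*
2. *all entries of all vectors in $V_\sigma$ have degree at most $0$;*
3. *the determinants of all transversals of $(V_\sigma)_\sigma$ have degree $0$, and their leading coefficients have the same sign at $j^+$.*

### 4.3 A Pair That Is Not Separated

For an integer $N\ge1$ and $s_0\in\mathbb Q$, consider the rational pair

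$$\begin{aligned}T_1&=\{\min_i|t_i|\ge1,\ (s-s_0)|t_1|^{1/(2N)}\ge-1\},\\ T_2&=\{\min_i|t_i|\ge1,\ (s-s_0)|t_1|^{1/(2N)}\le-2\}.\end{aligned}\tag{3}$$

**Theorem 2 (Lower Bound).** *For $r\ge2$, no template of size at most $2^{r-1}$ is complete, whatever its weights are.*

*Proof.* Take $G$ and $V_\sigma$ from Lem. 4, and let $q$ be a common denominator of the entries of $G^{-1}$. By (F3), item 1 of the lemma depends on the signs of finitely many elements of $K$. Choose a rational $s_0\in(j,j+\frac12)$ for which Property 1 applies to these elements, to $q$, to the entries of $G$, $G^{-1}$ and the vectors in $V_\sigma$, and to the determinants in item 3. Zero elements are ignored.

As $(R,s)\to(\infty,s_0)$, the point $(\sigma R^\theta,s)$ eventually lies in $Q_{j,\sigma}$. There the real vector $\mathbf w$ satisfies the evaluated inequalities (2). Consequently:

- **(a)** At $(\sigma R^\theta,s)$, the vector $G\mathbf w$ is eventually a nonzero nonnegative combination of the values of the vectors in $V_\sigma$.

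By item 2, each $v\in V_\sigma$ tends to a vector $\bar v\in\mathbb R^n$, and this limit does not depend on the signs of the $t_i$. By item 3, the transversals of these limit vectors have nonzero determinants of the same sign. By multilinearity, every transversal of the convex hulls $\operatorname{conv}\{\bar v\mid v\in V_\sigma\}$ is a basis of $\mathbb R^n$. So no hyperplane through the origin meets all these hulls:

- **(b)** For every nonzero $\mathbf c\in\mathbb R^n$ there is $\sigma$ such that the numbers $\langle\bar v,\mathbf c\rangle$, $v\in V_\sigma$, are nonzero and have a common sign $\epsilon$.

Suppose $h=\langle\mathbf w,\mathbf h\rangle$ separates the pair (3) with $N=1$. Then $q^2h=\langle G\mathbf w,\mathbf k\rangle$ wherever $G$ is defined, for the nonzero polynomial vector

$$\mathbf k=q^2(G^{-1})^{\mathsf T}\mathbf h=\sum_{\alpha,e}\mathbf c_{\alpha,e}\,\mathbf t^\alpha(s-s_0)^e .$$

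Let $\gamma>0$ be such that a unique exponent $(\alpha,e)$ of $\mathbf k$ maximizes $\langle\alpha,\theta\rangle-\gamma e$. Apply (b) to $\mathbf c=\mathbf c_{\alpha,e}$, and consider the two points

$$p_\pm=(\sigma R^\theta,\ s_0\pm R^{-\gamma}).$$

At both points, $\mathbf k/(\mathbf t^\alpha(s-s_0)^e)\to\mathbf c$ as $R\to\infty$. By (a) and (b), for large $R$,

$$\operatorname{sgn}h(p_\pm)=\epsilon\,\sigma^\alpha(\pm1)^e.$$

If $\gamma>\theta_1/2$, both points eventually lie in $T_1$, so $e$ is even. If $\gamma<\theta_1/2$, then eventually $p_+\in T_1$ and $p_-\in T_2$, so $e$ is odd.

Distinct exponents give distinct affine functions of $\gamma$. So for $\gamma$ slightly above and slightly below $\theta_1/2$ there are unique maximizers $(\alpha,e)$ and $(\alpha',e')$, and both are maximizers at $\gamma=\theta_1/2$. Thus

$$\langle\alpha-\alpha',\theta\rangle=(e-e')\,\theta_1/2.$$

Linear independence over $\mathbb Q$ gives $e-e'=2(\alpha_1-\alpha_1')$. But $e$ is even and $e'$ is odd, a contradiction. ∎

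**Corollary 1.** *We have $\mu(1)=1$ and $\mu(2)=3$. For every $r\ge2$,*
$$2^{r-1}+1\le\mu(r)\le2^r-1.$$

## 5 Templates with Semialgebraic Weights

We first show that the limit in Thm. 1 cannot be semialgebraic when $r\ge2$, even if more weights are allowed.

**Proposition 2.** *For $r\ge2$, no finite template with semialgebraic weights is complete.*

*Proof.* Restrict the weights to the plane $t_2=\dots=t_{r-1}=1$. Choose $N$, $k$ and a rational $s_0$ for which (F4) holds for all of them. Suppose $h=\langle\mathbf w,\mathbf h\rangle$ separates the pair (3). For some $l$, the function $u^lh(u^{-N},s_0+\tau)$ extends to a nonzero convergent power series $A(u,\tau)$. Write

$$A(\varepsilon^2,\varepsilon\xi)=\varepsilon^e\big(P(\xi)+O(\varepsilon)\big),$$

where $P$ is a nonzero polynomial. All exponents of $P$ have the parity of $e$, so $P$ is even or odd.

Letting $\varepsilon\to0^+$ gives $P\ge0$ on $[-1,\infty)$ and $P\le0$ on $(-\infty,-2]$. An even $P$ then vanishes on $[2,\infty)$, and an odd $P$ vanishes on $[-1,1]$. Both are impossible. ∎

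One may still use a fixed hierarchy of semialgebraic templates. A natural extension of (1) is

$$\mathbf r_N=(1,\rho^{1/N},\dots,\rho^{(N-1)/N}),\qquad N=1,2,\dots$$

Its power can be described entirely in terms of bounded problems. Let $S_R$ be the sphere $\{\rho=R\}$.

**Theorem 3.** *A pair in $\mathbb R^r$, not necessarily rational, is separated by some $\mathbf r_N$ if and only if there is $d$ such that, for all large $R$, a polynomial of degree at most $d$ separates $(T_1\cap S_R,T_2\cap S_R)$. For $r=2$, every pair has this property.*

*Proof.* The weights of $\mathbf r_N$ are constant on each $S_R$, which proves necessity.

Conversely, by compactness and scaling, each large $R$ admits a polynomial $p_R=\sum_{|\alpha|\le d}c_\alpha(R)\mathbf x^\alpha$ with $\pi p_R\ge2$ on $T\cap S_R$. Choose the $c_\alpha$ semialgebraic in $R$. For large $R$ they are convergent Laurent series in $R^{-1/N}$, for some $N$. Truncate them to finite sums $\tilde c_\alpha$ with error $o(R^{-d})$. Then $g=\sum_\alpha\tilde c_\alpha(\rho)\mathbf x^\alpha$ satisfies $\pi g\ge1$ on $T\cap\{\rho\ge R_0\}$ for some $R_0>1$. After multiplying $g$ by a power of $\rho$, it has the form $\langle\mathbf r_N,\mathbf h\rangle$.

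By Weierstrass approximation, there is a polynomial $p$ with $\pi p\ge1$ on $T\cap\{\rho\le3R_0\}$. For large $k$, the function

$$p+\big(\rho/(2R_0)\big)^k g$$

separates the pair. Indeed, on $T$ the first term dominates where $\rho\le R_0$, the second dominates where $\rho\ge3R_0$, and both have the correct sign in between.

Finally, let $r=2$. The number of connected components of $T_1\cap S_R$ is bounded independently of $R$, as in any semialgebraic family. If $T_2\cap S_R$ is empty, the constant $1$ separates. Otherwise each component is a point or a proper closed arc. For each one, take an affine function that is negative on it and positive on the rest of $T\cap S_R$. The negative of the product of these functions separates the slices. ∎

**Example 1.** Let

$$\begin{aligned}\phi&:=x^2\ge1\wedge(y\ge0\vee x^2y^4\le1),\\ \psi&:=x^2\ge1\wedge y\le0\wedge x^2y^4\ge16.\end{aligned}$$

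This is the pair (3) with $N=1$ and $s_0=0$. The weights in (1) satisfy (F4) with these values. By the proof of Prop. 2, there is no interpolant function of the form (1), of any degree.

On the other hand,

$$h=3+2y\,(1+x^2+y^2)^{1/4}$$

is an interpolant function. On $\psi$ we have $y\rho^{1/4}<-2$. On $\phi$, either $y\ge0$, or else $y^4\le x^{-2}\le1$ and hence $y^4\rho\le3<(3/2)^4$.

**Example 2.** With three shared variables, the hierarchy $(\mathbf r_N)$ fails even for linear formulas. Let

$$\phi:=z\ge0\wedge x\ge1\wedge y\ge1,\qquad\psi:=z\ge0\wedge(x\le-1\vee y\le-1).$$

Suppose the slices are separated in bounded degree. Rescale each $S_R$ to the unit sphere, normalize the restricted polynomials, and take a convergent subsequence. The limit $P$ is a nonzero polynomial function on the sphere. On the upper hemisphere, it is nonnegative where $x,y>0$ and nonpositive where $\min(x,y)<0$.

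In the chart $(x,y)$, write $P=x^kA$ with $A$ analytic and $A(0,\cdot)\not\equiv0$. The signs for $y>0$ force $k$ to be odd, and those for $y<0$ force it to be even. By Thm. 3, no $\mathbf r_N$ separates this pair. The seven weights of Thm. 1 do.

## 6 Conclusions and Future Work

For formulas with rational coefficients whose projections have disjoint closures, a single template of size $2^r-1$ removes every hypothesis at infinity. For $r\ge2$, this size is optimal up to a factor smaller than two, and it is optimal for $r=2$.

We have not determined $\mu(r)$ for $r\ge3$; the first open case is $5\le\mu(3)\le7$. Our construction relies on exhaustive search and gives no useful bound on degrees or margins. It would be valuable to find a complete template whose weights have a closed form. We also do not know whether finitely many weights can serve all planar pairs with arbitrary real coefficients.

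## A Omitted Proofs

### Proof of Lem. 2

Let $\tilde f_i$ be the homogenization of $f_i$, of degree $d_i$, with homogenizing variable $x_0$. Take $d_i=0$ if $f_i$ is constant. Apply (F2) to the ideal sheaf

$$(x_0)\prod_i(\tilde f_i,x_0^{d_i})$$

on $\mathbb P^r$, whose zero locus is the hyperplane at infinity. Let $Y$ be the set of real points of the resulting variety. It is a compact manifold containing $\mathbb R^r$ as an open subset. Embed the ambient real projective space in a space of matrices by $\mathbf z\mapsto\mathbf z\mathbf z^{\mathsf T}/\|\mathbf z\|^2$. The coordinates of this embedding are regular on $\mathbb R^r$ [2, Sect. 3.2].

At $y\in Y$, take local parameters $u_1,\dots,u_r$ in which the divisor has support $u_1\cdots u_j=0$. This gives item 1.

A factor of an invertible ideal is invertible. So, in the local ring at $y$, the ideal $(\tilde f_i,x_0^{d_i})$ is generated by one of its two generators. Hence $f_i$ or $1/f_i$ belongs to that ring.

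In the first case, $\varsigma(f_i)$ is smooth near $y$. In the second case, $1/f_i$ divides the local equation of $x_0^{d_i}$, so it is a unit times a monomial in $u_1,\dots,u_j$. It therefore has a constant sign $\epsilon_\sigma$ on each orthant near $y$. On that orthant,

$$\varsigma(f_i)=\epsilon_\sigma\big(1+(1/f_i)^2\big)^{-1/2},$$

and the right-hand side is smooth near $y$. This gives item 2. Shrink and rescale the charts, and use compactness to select finitely many. ∎

### Proof of Lem. 3

Suppose that for every $j$ there is a nontrivial relation

$$\sum_\sigma c_{j,\sigma}\lambda_{j,\sigma}=0,\qquad\lambda_{j,\sigma}\in C_{j,\sigma},\quad c_{j,\sigma}\in K.$$

Let $I$ be the set of indices $i=(j,\sigma)$ with $c_i\ne0$, so that $|I|\le nM$. Put $L_i=c_i\lambda_i$. For a labelling $\Pi$, put $z_i=\langle L_i,\mathbf h_\Pi\rangle$, which is nonzero by (2). We sort the labellings into polynomially many types, and show that each type contains an exponentially small fraction of them.

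**Types.** As in the theory of valuated matroids [5], choose $B\subseteq I$, indexing a basis of the span of the $L_i$, that maximizes

$$\deg\det(L_b)_{b\in B}-\sum_{b\in B}\deg z_b.$$

The determinant is taken in a fixed basis of that span. Write $L_i=\sum_{b\in B}a_{ib}L_b$. The coefficients $a_{ib}$ depend on $\Pi$ only through $B$.

If $a_{ib}\ne0$, exchanging $b$ for $i$ shows that $\deg a_{ib}+\deg z_b\le\deg z_i$. Since $z_i=\sum_ba_{ib}z_b$, it follows that

$$\deg z_i=\max_{b\in B}(\deg a_{ib}+\deg z_b).\tag{4}$$

The *type* of $\Pi$ consists of:

- the set $B$;
- the classes $\alpha(z_b)\bmod2$ for $b\in B$;
- for all $b,b'\in B$, the position (smaller, equal or larger) of $\deg z_b-\deg z_{b'}$ relative to each of the at most $(nM)^2$ numbers $\deg a_{i'b'}-\deg a_{ib}$ with $a_{ib}a_{i'b'}\neq0$.

The number of types is at most

$$p(M)=(nM)^n\,n^n\,\big(2(nM)^2+1\big)^{n^2}.$$

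By (4), the type determines all comparisons between the numbers $\deg z_i$. It also determines which $b$ attain the maximum in (4), and therefore every class $\alpha(z_i)\bmod2$.

**Counting.** Fix a type and an index $j$. The elements $z_{j,\sigma}$ with $(j,\sigma)\in I$ sum to zero. Let $J$ be the set of those $\sigma$ for which the degree is largest. It is determined by the type. The leading coefficients of the $z_{j,\sigma}$ with $\sigma\in J$ sum to zero, so they are not all positive at $j^+$. By (2), their signs at $j^+$ are

$$\sigma^{\alpha(z_{j,\sigma})}\cdot\operatorname{sgn}_{j,\sigma}(c_{j,\sigma})\cdot\Pi(j,\sigma).$$

The first two factors are determined by the type. So, within the type, at least one of the $2^n$ possible rows $\Pi(j,\cdot)$ does not occur. As this holds for every $j$,

$$2^{nM}\le p(M)\,(2^n-1)^M.$$

This is false for large $M$. ∎

### Proof of Lem. 4

Call $a\in K$ a *positive unit* if $\deg a=0$ and $\operatorname{lc}(a)$ is positive at $j^+$. Positive units form a multiplicative group. We repeatedly use that, by convexity, a linear form without zeros on $C_\sigma$ has a constant sign there with respect to $<_\sigma$.

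**Step 1: Cross-ratios.** Let $\sigma\ne\sigma'$. Fix the other rows of a transversal, and let $\Delta(\lambda,\nu)$ be its determinant as a function of $\lambda\in C_\sigma$ and $\nu\in C_{\sigma'}$. It never vanishes. Take $\lambda_0,\lambda_1\in C_\sigma$ and $\nu_0,\nu_1\in C_{\sigma'}$, and put $\Delta_{ab}=\Delta(\lambda_a,\nu_b)$. We claim that

$$\kappa=\frac{\Delta_{00}\Delta_{11}}{\Delta_{01}\Delta_{10}}$$

is a positive unit.

For every $\nu\in C_{\sigma'}$ we have $\Delta(\lambda_1,\nu)/\Delta(\lambda_0,\nu)>_\sigma0$. In particular $\kappa>_\sigma0$. Likewise $\Delta_{00}/\Delta_{01}>_{\sigma'}0$. So for any $z>_{\sigma'}0$ we may take $\nu=\nu_0+z(\Delta_{00}/\Delta_{01})\nu_1$, which gives

$$\frac{1+\kappa z}{1+z}>_\sigma0.\tag{5}$$

Suppose $\deg\kappa\ne0$. Exchanging $\lambda_0$ and $\lambda_1$ if necessary, assume $\deg\kappa<0$. There is $\beta\in\mathbb Z^{r-1}$ with

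$$\sigma^\beta\ne(\sigma')^\beta,\qquad 0<\langle\beta,\theta\rangle\le-\deg\kappa.$$

For $r=2$, take $\beta=1$. For $r\ge3$, the numbers $\langle\beta,\theta\rangle$ are dense in $\mathbb R$ as $\beta$ ranges over any class modulo $2$.

Put $z=-c\,\sigma^\beta\mathbf t^\beta$, where $c=\pm\frac12\operatorname{lc}(1/\kappa)$ is positive at $j^+$. Then $z>_{\sigma'}0$ and $1<_\sigma-z<_\sigma1/\kappa$. This contradicts (5). So $\deg\kappa=0$, and the claim follows from $\kappa>_\sigma0$.

**Step 2: Polytopes.** Change coordinates so that one transversal is the standard basis $(e_\sigma)_{\sigma\in\Sigma}$. Denote the coordinates of a vector $\lambda$ by $\lambda(\sigma')$. For $\lambda\in C_\sigma$, replacing $e_\sigma$ by $\lambda$ gives the determinant $\lambda(\sigma)$, so $\lambda(\sigma)>_\sigma0$. Thus $C_\sigma$ is generated by

$$P_\sigma=\{\lambda\in C_\sigma\mid\lambda(\sigma)=1\}.$$

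The determinant of every transversal of $(P_\sigma)_\sigma$ is a positive unit. Indeed, it equals $1$ if at most one row differs from the standard basis. Step 1, with $\lambda_0=e_\sigma$ and $\nu_0=e_{\sigma'}$, then gives the claim by induction on the number of such rows.

In particular, $\deg(1-\lambda(\sigma')\nu(\sigma))=0$ for $\lambda\in P_\sigma$, $\nu\in P_{\sigma'}$ and $\sigma\neq\sigma'$. Since $C_{\sigma'}$ is defined by strict inequalities, we can fix $\nu$ with $\nu(\sigma)\ne0$. So the degrees of the coordinates of $\lambda\in P_\sigma$ are bounded above, and $P_\sigma$ is bounded in $(K,<_\sigma)$.

Let $\bar P_\sigma$ be the polyhedron obtained by relaxing the strict inequalities. For $v\in\bar P_\sigma$ and $0<_\sigma\varepsilon<_\sigma1$, we have $(1-\varepsilon)v+\varepsilon e_\sigma\in P_\sigma$. Taking $\varepsilon=\frac12$ shows that $\bar P_\sigma$ is bounded. By (F3) it is the convex hull of a finite set $W_\sigma$, which we take to contain $e_\sigma$.

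Taking $\varepsilon=t_1^{-2k}$ with $k$ large moves a transversal of $(W_\sigma)_\sigma$ into $(P_\sigma)_\sigma$, and changes its determinant by an element of negative degree. So the determinants of the transversals of $(W_\sigma)_\sigma$ are positive units as well.

**Step 3: Rescaling.** We use diagonal scaling as in max-plus algebra [9], together with the principle that principal minors control products along cycles (compare [12]). Give the complete directed graph on $\Sigma$, with loops, the weights

$$\omega(\sigma,\sigma')=\max_{v\in W_\sigma}\deg v(\sigma').$$

These are finite, and $\omega(\sigma,\sigma)=0$. Let $\eta\ge0$ be the largest mean weight of a cycle. Let $p(\sigma)$ be the largest weight, with respect to $\omega-\eta$, of a possibly empty walk ending at $\sigma$. Then

$$\omega(\sigma,\sigma')\le\eta+p(\sigma')-p(\sigma).\tag{6}$$

Call an arc *tight* if equality holds. Every arc of a cycle of mean weight $\eta$ is tight.

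Suppose $\eta>0$. Take a shortest cycle of tight arcs, with vertex set $S$. By minimality, its arcs are the only tight arcs within $S$. For $\sigma\in S$, choose $v_\sigma\in W_\sigma$ attaining the weight of the cycle arc leaving $\sigma$. For $\sigma\notin S$, choose $e_\sigma$. The determinant of this transversal is its principal minor on $S$. By (6), exactly one term in the expansion of that minor has degree $|S|\eta$, and all others have smaller degree. The determinant thus has positive degree, contrary to Step 2.

Hence $\eta=0$. Each $p(\sigma)$ is then a sum of degrees, so $p(\sigma)=\deg d_\sigma$ for some $d_\sigma\in K$, and we may take $d_\sigma>_\sigma0$. Change coordinates again by $\lambda(\sigma')\mapsto\lambda(\sigma')/d_{\sigma'}$, and let $G$ be the composite of the two changes. Put

$$V_\sigma=\big\{\big(v(\sigma')\,d_\sigma/d_{\sigma'}\big)_{\sigma'}\ \big|\ v\in W_\sigma\big\}.$$

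Item 1 holds because $d_\sigma>_\sigma0$. Item 2 follows from (6). Item 3 holds because conjugation by a diagonal matrix preserves determinants. ∎
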